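# The number of replicates needed to diagnose and impute missing values under unknown detection curves

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Label-free proteomics data mix values missing completely at random (MCAR) with values lost to low intensity (MNAR). Methods that separate the two rely on parametric models for the intensities or for the censoring. We ask whether the few replicates of an experiment can replace these models.

**Results:** Suppose that replicates are i.i.d. given the peptide and that each sample has an unknown nondecreasing detection curve. We prove that two replicates identify the curves, the MCAR rates, the law of the missing values and the fraction of peptides never detected. The condition is that the peptide-level densities be entire functions, with a common growth bound and no common complex zero. It covers Gaussian noise with arbitrary peptide-specific means and arbitrary variances bounded away from zero. We then consider Gaussian noise with bounded, sufficiently spread parameters, and curves bounded away from zero on a fixed half-line. With three replicates of $n$ peptides, estimation and imputation are possible at rate $n^{-1/2+o(1)}$, even below a hard detection limit. With two, the worst-case error over a large enough class of this kind is at least $n^{-1/4-o(1)}$.

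## 1 Introduction

A peptide can be absent from a mass spectrometry run by accident, or because its signal was too weak. The two causes call for different imputations. Giai Gianetto *et al.* (2020) therefore proposed to estimate the share of each cause, to give every missing value a probability of being MCAR, and to impute accordingly. They assume Gaussian log-intensities across peptides and a Weibull upper tail for the censored values, and they rely on a preliminary MCAR imputation being accurate at high intensities. This leaves open whether the data determine the quantities being estimated. The question has practical weight, since Li and Smyth (2023) describe the same kind of data by a logistic detection curve with no MCAR component.

In statistical terms, the mechanism is self-censoring. The closest general result is that of Li *et al.* (2023), which builds on the shadow-variable approach of d'Haultfœuille (2010). It gives identification under positivity and completeness, through an ill-posed integral equation, and its estimators use parametric working models. A detection limit violates positivity. Completeness fails, for instance, when there are finitely many peptide types. Moreover, peptides missed in every replicate are not even counted.

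Other results treat finite normal or $t$ mixtures with a known link function (Miao *et al.*, 2016), Gaussian factor models (Sportisse *et al.*, 2020), or replications that escape selection (Andrews and Kasy, 2019). The latent variable model of Xie *et al.* (2026) excludes self-censoring. Finite-sample guarantees exist for parametric families under unknown truncation (Kontonis *et al.*, 2019; Lee *et al.*, 2024) and for finite mixtures under known censoring (Tai and Aragam, 2023).

Here both the distribution of peptides and the detection curves are nonparametric, and neither positivity nor completeness is assumed. Sec. 2 sets up the model. Sec. 3 shows that two replicates identify it. Sec. 4 gives an imputation method with a nearly parametric rate from three Gaussian replicates, and Sec. 5 shows that two cannot achieve this rate. All proofs are in the Supplementary Materials.

## 2 Notations and assumptions

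### 2.1 Notations

Consider one biological condition with $J$ normalized samples. Each peptide has a latent type $\theta\sim G$. Given $\theta$, its log-intensities $X_1,\dots,X_J$ are i.i.d. with density $\varphi_\theta$. Given $(\theta,X)$, the detection indicators $R_j$ are independent Bernoulli variables with parameters $\rho_j(X_j)$. A *model* $M$ consists of $G$, the family $(\varphi_\theta)$ and the measurable curves $\rho_j:\mathbb R\to[0,1]$.

A peptide enters the data matrix only if it is detected at least once, which has probability $p$. The data are $n$ independent rows with law $P_M$, the law of $R$ and the detected values given $R\neq0$. Put

$$f_k(x)=\int\prod_{l=1}^k\varphi_\theta(x_l)\,dG(\theta),\qquad H=G/p,\qquad F_k=f_k/p .$$

For nonempty $S\subset\{1,\dots,J\}$, the values $X_S$ in rows where at least the samples in $S$ are detected have sub-density

$$Q_S(x_S)=F_{|S|}(x_S)\prod_{j\in S}\rho_j(x_j). \tag{1}$$

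By inclusion–exclusion, knowing $P_M$ is the same as knowing all the $Q_S$. A star marks the objects of a second model $M^*$.

For a nondecreasing curve, the *MCAR rate* is $a_j=1-\rho_j(+\infty)$. Thus a value is first deleted at random with probability $a_j$. Otherwise it is censored with probability $1-\rho_j(X_j)/(1-a_j)$, which tends to zero at high intensities. This convention is the limiting form of Assumption 3b of Giai Gianetto *et al.* (2020). The MCAR proportion among the missing values of sample $j$ is $a_j/(1-\int\rho_jf_1)$.

For a row whose detected set is exactly $S$, let

$$m_S(x_S;B)=\int_B f_J(x)\prod_{l\notin S}\bigl(1-\rho_l(x_l)\bigr)\,dx_{S^c}.$$

Write $m_S(x_S)$ when $B$ is the whole space, and $m_{S,j}(x_S)$ when in addition the factor $1-\rho_j$ is deleted. The ideal imputation law and the ideal diagnosis of an entry $j\notin S$ are

$$\Pr(X_{S^c}\in B\mid\text{row})=\frac{m_S(x_S;B)}{m_S(x_S)},\qquad \Pr(j\text{ is MCAR}\mid\text{row})=\frac{a_j\,m_{S,j}(x_S)}{m_S(x_S)}. \tag{2}$$

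A *box* is a product of intervals. We write $\|w\|_K=\sup_B|\int_Bw|$, the supremum being over boxes, and $\|w\|_{K,U}=\|w1_U\|_K$. Models are compared through

$$d(M,M^*)=\max_S\|Q_S-Q_S^*\|_K .$$

### 2.2 Assumptions

Sec. S1 discusses the following assumptions.

**Assumption 1 (Analytic noise without a common zero).** *Each $\varphi_\theta$ extends to an entire function with $|\varphi_\theta(z)|\le\exp(C(1+|z|)^D)$, where $C$ and $D$ do not depend on $\theta$. For every $z\in\mathbb C$, $G\{\theta:\varphi_\theta(z)\ne0\}>0$.*

This holds for $\varphi_\theta=\mathcal N(\mu,v)$, under any law of $\theta=(\mu,v)$ with $v$ bounded away from zero. It also holds for noise of unknown, peptide-specific shape that contains a fixed Gaussian component, if the abundance is continuously distributed given the shape.

**Assumption 2 (Monotone detection).** *Each $\rho_j$ is nondecreasing and not identically zero.*

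The curves may differ between samples, have jumps, and vanish on a half-line. The last assumption is used only for rates.

**Assumption 3 (Bounded Gaussian class).** *For a given $A\ge2$:*

*(a) $\varphi_\theta=\mathcal N(\mu,v)$, and $G$ is supported on $\Theta_A=[-A,A]\times[1/A,A]$;*

*(b) each $\rho_j$ is nondecreasing and at least $1/A$ on $(0,\infty)$;*

*(c) $\int\bigl(c_0+c_1\mu+c_2(\mu^2+v)\bigr)^2dG\ge|c|^2/A$ for all $c\in\mathbb R^3$.*

We denote this class by $\mathcal M_J(A)$. The argument has four steps.

1. The ratio $Q_S/\prod_{j\in S}Q_{\{j\}}$ does not involve the curves. A related cancellation underlies the pseudo-likelihood of Tang *et al.* (2003).
2. With two replicates, evaluating this ratio at conjugate complex points determines the curves up to the exponential of a polynomial.
3. With three Gaussian replicates, a rotation symmetry makes that determination stable.
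4. The incomplete rows determine the remaining polynomial.

## 3 Identifying the nature of missing values

### 3.1 Two replicates

The first theorem describes all observationally equivalent models, even for non-monotone curves.

**Theorem 1.** *Let $J\ge2$. Let $M$ and $M^*$ satisfy Ass. 1 with exponent $D$, and suppose that none of their curves vanishes almost everywhere. Then $P_M=P_{M^*}$ if and only if there is a real polynomial $q$ of degree at most $D$ such that*

$$\rho_j=e^q\rho_j^*\ \text{ a.e. for all } j,\qquad f_J^*(x)=e^{\sum_jq(x_j)}f_J(x),\qquad\int e^q\varphi_\theta=1\ \text{ for }G\text{-a.e. }\theta. \tag{3}$$

*In that case $p=p^*$. If both models also satisfy Ass. 2, then $q=0$.*

**Corollary 1 (Of Theorem 1).** *Among models satisfying Ass. 1 and 2 with $J\ge2$, the law of the data determines the curves (a.e.), the complete-data density $f_J$, the MCAR rates and proportions, both quantities in Eq. (2), and the fraction $1-p$ of peptides never detected.*

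One replicate is not enough, and the condition on common zeros cannot be dropped (Sec. S1). That condition resembles the one used in blind channel identification (Xu *et al.*, 1995). The identification of $p$ contrasts with capture–recapture, where detection patterns alone do not determine the size of a heterogeneous population (Link, 2003).

For Gaussian noise, $q=q_0+q_1x+q_2x^2$, and the last condition in Eq. (3) says that $2q_2v<1$ and

$$q_0-\tfrac12\log(1-2q_2v)+\frac{q_2\mu^2+q_1\mu+q_1^2v/2}{1-2q_2v}=0. \tag{4}$$

So even without monotonicity, two distinct Gaussian explanations satisfying Ass. 1 can exist only if almost all peptides lie on one such mean–variance curve with $q\neq0$. Example 3 of Miao *et al.* (2016) is an ambiguity of this form.

### 3.2 A first use of the third replicate

Under Gaussian noise, $F_3(x,y,z)$ depends only on $x+y+z$ and $x^2+y^2+z^2$. Whatever $G$ is, $F_3$ is therefore annihilated by the divergence-free vector field

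$$V=(y-z)\partial_x+(z-x)\partial_y+(x-y)\partial_z. \tag{5}$$

This is an infinitesimal version of conditioning on sufficient statistics to remove incidental parameters (Andersen, 1970). It first allows variances arbitrarily close to zero, as in the inverse chi-squared model of Smyth (2004).

**Proposition 1.** *For $J\ge3$, the conclusions of Cor. 1 hold among Gaussian models satisfying Ass. 2, with $G$ an arbitrary law on $\mathbb R\times(0,\infty)$.*

## 4 Imputation method

### 4.1 A minimum distance strategy

**Algorithm 1**

> **Step 1:** For each $S$ and each box $B$, let $\tilde Q_S(B)$ be the fraction of rows in which all samples of $S$ are detected and $X_S\in B$.
>
> **Step 2:** Choose $\hat M\in\mathcal M_J(A)$ that minimizes $\max_S\sup_B|\int_BQ_S-\tilde Q_S(B)|$ to within $1/n$.
>
> **Step 3:** Impute by drawing, as many times as desired, from the first law in Eq. (2) under $\hat M$.
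>
> **Step 4:** With $t_n=(\log n)^{1/3}$, put $\hat a_j=1-\int_{t_n}^\infty\hat\rho_j\hat f_1\big/\int_{t_n}^\infty\hat f_1$. Report $\min(1,\hat a_j\hat m_{S,j}/\hat m_S)$ as the probability that entry $j$ is MCAR.

If $\hat m_S=0$, any law and any probability may be used. The class is separable for $d$ (Sec. S2.5), so Step 2 can be carried out measurably over a countable dense subset.

### 4.2 Accuracy with three replicates

Let $\bar\mu=\int\mu\,dG$ be the mean log-intensity. We measure the fit by

$$\Delta_{\rm fit}(M,M^*)=\|f_J-f_J^*\|_1+|\bar\mu-\bar\mu^*|+|p-p^*|+\sum_j\|(\rho_j-\rho_j^*)f_1\|_K .$$

For a given row, take the largest difference, over boxes $B$, between the ideal probability in Eq. (2) and the probability assigned by the imputation rule. The imputation loss $\Delta_{\rm imp}$ is the average of this difference over a new row drawn from $P_M$. Likewise, $\Delta_{{\rm diag},j}$ is the average absolute error of the reported MCAR probability, counted as zero when entry $j$ is detected.

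**Theorem 2.** *Let $J\ge3$ and $0<\eta<1/2$. There is a constant $C=C(A,J,\eta)$ such that, for all $M,M^*\in\mathcal M_J(A)$,*

$$\Delta_{\rm fit}(M,M^*)+\Delta_{\rm imp}(M,M^*)\le C\,d(M,M^*)^{1-\eta}. \tag{6}$$

*For every $M\in\mathcal M_J(A)$, Algorithm 1 satisfies*

$$\mathbb E[\Delta_{\rm fit}+\Delta_{\rm imp}]\le Cn^{-1/2+\eta}, \tag{7}$$

$$\mathbb E\bigl[|\hat a_j-a_j|+\Delta_{{\rm diag},j}\bigr]\le C\bigl(n^{-1/2+\eta}+\rho_j(+\infty)-\rho_j(t_n)\bigr). \tag{8}$$

The losses include the region below a detection limit, where no value is ever recorded. If censoring spares all sufficiently high intensities, the last difference in Eq. (8) is zero for large $n$. The algorithm need not know where censoring stops.

## 5 Comparison of duplicates and triplicates

**Theorem 3.** *(a) For $J=2$, Algorithm 1 satisfies $\sup_{\mathcal M_2(A)}\mathbb E[\Delta_{\rm fit}+\Delta_{\rm imp}]\to0$.*

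*(b) There is an absolute constant $A_0$ with the following property. For $A\ge A_0$ and $\eta>0$, there is $c>0$ such that, for all large $n$, every estimator $\hat\mu$ and every imputation rule satisfy*

$$\sup_{\mathcal M_2(A)}\mathbb E|\hat\mu-\bar\mu|\ge cn^{-1/4-\eta},\qquad\sup_{\mathcal M_2(A)}\mathbb E\,\Delta_{\rm imp}\ge cn^{-1/4-\eta}.$$

*(c) For $J\ge3$ and $A\ge A_0$, the minimax risks over $\mathcal M_J(A)$ for $|\hat\mu-\bar\mu|$ and for $\Delta_{\rm fit}+\Delta_{\rm imp}$ are both $n^{-1/2+o(1)}$.*

On these classes, three is thus the smallest number of replicates giving a nearly parametric rate. Accuracy $\delta$ takes $\delta^{-2-o(1)}$ peptides in triplicate, and at least $\delta^{-4+o(1)}$ in duplicate.

## 6 Conclusion

Under the stated noise assumptions, the diagnosis sought by Giai Gianetto *et al.* (2020) needs no parametric model for abundances or for censoring. Duplicates determine it, and triplicates allow imputation at a nearly parametric rate on the bounded Gaussian class.

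The results assume conditionally i.i.d. replicates, so they do not directly cover nested designs. The constants may grow quickly with $A$, and we make no claim about the computational cost of Algorithm 1. The exact minimax rate for duplicates remains open.

# Supplementary Materials

## S1 Justification of the assumptions

**Assumption 1.** If $\varphi_\theta$ is any law convolved with $\mathcal N(0,v_0)$, then it is entire and

$$|\varphi_\theta(z)|\le(2\pi v_0)^{-1/2}e^{(\operatorname{Im}z)^2/(2v_0)}.$$

So the growth bound holds with $D=2$. Gaussian densities have no complex zeros, which settles the first example. For the second, let $\theta=(\mu,\xi)$ and $\varphi_\theta(x)=\psi_\xi(x-\mu)$, with $\mu$ atomless given $\xi$. Each $\psi_\xi$ has countably many zeros, so for fixed $z$ we have $\psi_\xi(z-\mu)\ne0$ almost surely.

**Assumption 3.** Any curves satisfying Ass. 2 satisfy (b) for some $A$, after a shift of the intensity origin. Condition (c) holds for some $A$ whenever $1$, $\mu$ and $\mu^2+v$ are linearly independent in $L^2(G)$. With a common variance, three distinct abundances suffice.

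**Two counterexamples.** Let $\rho(x)=\frac12+\frac1{10}\arctan x$ and $h=1-\delta+\delta\,\varphi_{(1,1/2)}/\varphi_{(0,1)}$. The last ratio is a multiple of a Gaussian density. Hence, for small $\delta>0$, the curve $\rho^*=\rho/h$ is increasing with values in $(0,1)$, and its MCAR rate differs from that of $\rho$.

For $J=1$, the single type $\varphi_{(0,1)}$ with curve $\rho$ gives the same data as the two-type Gaussian mixture $h\varphi_{(0,1)}$ with curve $\rho^*$. For any $J$, it gives the same data as the *single* type with density $h\varphi_{(0,1)}$ and curve $\rho^*$. This last model satisfies Ass. 2 and the growth bound, so only the condition on zeros excludes it.

## S2 Proofs

### S2.1 Proof of Theorem 1

**Conjugate points.** By the growth bound, $F_k$ is entire on $\mathbb C^k$ and $F_1$ has order at most $D$. Since $\varphi_\theta$ is real on $\mathbb R$, Ass. 1 gives $F_1>0$ on $\mathbb R$ and

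$$F_2(z,\bar z)=\int|\varphi_\theta(z)|^2dH(\theta)>0\qquad(z\in\mathbb C). \tag{9}$$

The same holds for $M^*$.

Suppose $P_M=P_{M^*}$, and put $h=F_1^*/F_1$. Eq. (1) for singletons gives $\rho_j=h\rho_j^*$ a.e. For $S=\{1,\dots,k\}$ with $k\le J$, it then gives

$$F_k^*(x)\prod_{j\le k}F_1(x_j)=F_k(x)\prod_{j\le k}F_1^*(x_j) \tag{10}$$

a.e. on $\prod_{j\le k}\{\rho_j>0\}$. This set has positive measure in $\mathbb R^k$ and both sides are entire, so Eq. (10) holds on $\mathbb C^k$. Taking $k=2$ and $x=(z,\bar z)$ yields

$$|h(z)|^2=\frac{F_2^*(z,\bar z)}{F_2(z,\bar z)}\qquad\text{whenever }F_1(z)\ne0 .$$

By Eq. (9), the right side is continuous and positive on all of $\mathbb C$. The meromorphic function $h$ therefore has neither zeros nor poles.

By Hadamard's factorization theorem, two entire functions of order at most $D$ with the same zeros and multiplicities have quotient $e^q$, where $q$ is a polynomial of degree at most $D$. Thus $h=e^q$, and $q$ can be chosen real because $h>0$ on $\mathbb R$. Eq. (10) becomes $F_k^*=e^{\sum_{j\le k}q(x_j)}F_k$.

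**Normalization.** Let $Z(\theta)=\int e^q\varphi_\theta$. Integrating the last identity for $k=1,2$ gives $\int Z\,dH=\int Z^2dH=1/p^*$. Hence

$$0\le\int(Z-1)^2dH=\frac1p-\frac1{p^*}.$$

Exchanging the two models gives the opposite inequality. So $p=p^*$ and $Z=1$ almost surely, which proves Eq. (3).

**Converse.** Under Eq. (3), integrating out coordinates gives $f_k^*=e^{\sum_{j\le k}q(x_j)}f_k$ for $k\le J$. Hence $pQ_S=p^*Q_S^*$ for all $S$. Since $\sum_S(-1)^{|S|+1}\int Q_S=1$ in both models, $p=p^*$ and $Q_S=Q_S^*$.

**Monotone curves.** Under Ass. 2, $\rho_1/\rho_1^*$ has a finite positive limit at $+\infty$. So $q$ is constant, and $Z=1$ forces $q=0$. Cor. 1 follows, because all its quantities are functions of $f_J$ and the curves. □

### S2.2 Proof of Proposition 1

Let $k\ge2$, and let $x\in\mathbb R^k$ lie off the diagonal $\{x_1=\dots=x_k\}$. For complex $z$ near $x$, $\operatorname{Re}\sum_l(z_l-\mu)^2\ge c>0$ uniformly in $\mu$. The integrand defining $F_k(z)$ is then at most $(2\pi v)^{-k/2}e^{-c/(2v)}$ in modulus, which is bounded in $v$. So $F_k$ is analytic and positive off the diagonal.

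Suppose $P_M=P_{M^*}$, and choose $t$ so that all curves are positive on $(t,\infty)$. With $h=F_1^*/F_1$, which is defined a.e., we have $\rho_j=h\rho_j^*$ a.e. and $F_k^*=F_k\prod_jh(x_j)$ a.e. on $(t,\infty)^k$.

Take $k=3$ and fix suitable $y\ne z$. This shows that $h$ has a smooth positive version on $(t,\infty)$. Applying $V$ to $\log(F_3^*/F_3)$ shows that $\ell=(\log h)'$ satisfies

$$(y-z)\ell(x)+(z-x)\ell(y)+(x-y)\ell(z)=0 .$$

So $\ell$ is affine. As $h$ has a finite positive limit at $+\infty$, it equals a constant $h_0$ on $(t,\infty)$.

Every component of the complement of the diagonal meets $(t,\infty)^k$. Therefore $F_k^*=h_0^kF_k$ a.e. for $2\le k\le J$. Integration gives $h_0^2/p=1/p^*=h_0^3/p$. Thus $h_0=1$, $p=p^*$ and $f_J=f_J^*$, and then $\rho_j=\rho_j^*$ a.e. □

### S2.3 Three lemmas

Let $M,M^*\in\mathcal M_J(A)$ with $J\geq 2$. Constants $c,C>0$ depend only on $A$ and $J$ unless indicated. Let $\varepsilon>0$ be sufficiently small, and put $L=\log(1/\varepsilon)$ and $T=C_0\sqrt L$. We choose $C_0\ge1$ so that, for $\theta\in\Theta_{2A}$, both $\sup_{|x|\ge T}\varphi_\theta$ and $\int_{|x|\ge T}\varphi_\theta$ are at most $\varepsilon^2$. We call this the *tail bound*.

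Write $u\prec w$ if, for every $\eta>0$, $u\le C_\eta\varepsilon^{-\eta}w$ uniformly over the class. In bounds on derivatives, $C_\eta$ may depend on their order. Every fixed power of $T$ is $\prec1$.

Ass. 3 gives $p\ge c$, so $H$ has bounded mass. The following bounds come directly from the Gaussian formula, and hold for both models:

$$F_k\le C,\qquad |\varphi_\theta'|\le CT\varphi_\theta\ \text{ on }[-T,T],\qquad|\partial^\alpha F_k|\le C_\alpha T^{|\alpha|}F_k\ \text{ on }[-T,T]^k, \tag{11}$$

$$F_1(x)\ge ce^{-Ax^2},\qquad F_1(t)\ge cF_1(x)\ \ (0\le t\le x),\qquad F_3(x,y,z)\ge cF_1(x)\ \ (y,z\in[0,3]). \tag{12}$$

For the middle bound in Eq. (12), note that $F_1$ decreases on $[A,\infty)$ and lies between two positive constants on $[0,A]$.

Integration by parts gives two facts about a box $U\subset\mathbb R^k$:

$$\|b(x_j)w\|_{K,U}\le(\sup|b|+\operatorname{Var}b)\|w\|_{K,U},\qquad\Bigl|\int\psi w\Bigr|\le\|\partial_1\cdots\partial_k\psi\|_1\|w\|_{K,U}. \tag{13}$$

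Here the supremum and total variation of $b$ are taken over the $j$th side of $U$, and $\psi$ is smooth with compact support inside $U$.

**Lemma 1.** *Let $I\subset[-T,T]$ be an interval, and let $|u_j|,|u_j^*|\le C$ on $I$ for $j\le k\le J$. Then*

$$\int\Bigl\|\Bigl(\prod_ju_j(x_j)-\prod_ju_j^*(x_j)\Bigr)\varphi_\theta^{\otimes k}\Bigr\|_{K,I^k}dH(\theta)\le CT^2\sum_j\|(u_j-u_j^*)F_1\|_{K,I}.$$

*Proof.* By telescoping, the integrand is at most $C\sum_j\|(u_j-u_j^*)\varphi_\theta\|_{K,I}$. Apply Eq. (13) with $b_\theta=\varphi_\theta/F_1$. By Eq. (11), on $[-T,T]$,

$$\sup b_\theta+\operatorname{Var}b_\theta\le b_\theta(0)+CT\int_{-T}^Tb_\theta(x)\,dx .$$

Since $\int b_\theta(x)\,dH(\theta)=1$ for each $x$, the $H$-integral of this bound is at most $CT^2$. □

**Lemma 2.** *Let $W$ be smooth on $[0,T]^k$, with $\sup|\partial^\alpha W|\prec1$ for each $\alpha$. Suppose that, for some fixed $m$, $|\int W\beta|\prec\varepsilon\|\beta\|_{C^m}$ uniformly over $\beta\in C_c^\infty((0,T)^k)$. Then $\sup|W|\prec\varepsilon$.*

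*Proof.* Fix $N$ and a kernel $\kappa\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,N-1$. Given $x$ in the cube and $s\le1$, take $\beta(y)=\prod_ls^{-1}\kappa(\pm(y_l-x_l)/s)$, with signs that keep the support inside the cube. Taylor's formula gives $|W(x)|\prec s^N+\varepsilon s^{-m-k}$. With $s=\varepsilon^{1/(N+m+k)}$, we get $|W(x)|\prec\varepsilon^{N/(N+m+k)}$. The claim follows since $N$ is arbitrary. □

The next lemma crosses the detection limit. It reduces the problem, sphere by sphere, to polynomial extrapolation of an analytic function, a standard device (Demanet and Townsend, 2019; Daskalakis *et al.*, 2021).

**Lemma 3.** *Let $2\le k\le J$ and $W=\int\varphi_\theta^{\otimes k}d\nu$, where $\nu$ is a signed measure on $\Theta_{2A}$ of total variation at most $C$. If $\|W\|_{K,[0,T]^k}\prec\varepsilon$, then $\|W\|_{L^1(\mathbb R^k)}\prec\varepsilon$.*

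*Proof.* Eq. (13), Lemma 2 and the tail bound give $|W|\prec\varepsilon$ on $[0,\infty)^k$. For $r>0$, define the entire function

$$U_r(s)=\int(2\pi v)^{-k/2}\exp\Bigl(-\frac{r^2-2\mu rs+k\mu^2}{2v}\Bigr)d\nu .$$

If $|x|=r$, then $W(x)=U_r(\sum_lx_l/r)$. The argument of $U_r$ ranges over $[-\sqrt k,\sqrt k]$ on the whole sphere, and over $[1,\sqrt k]$ on its part in the orthant. So $|U_r|\prec\varepsilon$ on $[1,\sqrt k]$.

Fix $\lambda\ge2$. Since $-r^2+2|\mu s|r\le|\mu s|^2$, we have $|U_r|\le C_\lambda$ on the disc $|s|\le\lambda\sqrt k$, *uniformly in $r$*. By Cauchy's estimates, the Taylor polynomial of degree $N=\lceil L/\log\lambda\rceil$ approximates $U_r$ on $[-\sqrt k,\sqrt k]$ to within $C_\lambda\varepsilon$.

By the extremal property of Chebyshev polynomials, the supremum of a polynomial of degree $N$ on $[-\sqrt k,\sqrt k]$ is at most $C_1^N$ times its supremum on $[1,\sqrt k]$, where $C_1$ depends only on $k$. Here $C_1^N\le C_1\varepsilon^{-\log C_1/\log\lambda}$. As $\lambda$ is arbitrary, $|W|\prec\varepsilon$ on $\mathbb R^k$. Integrate over $[-T,T]^k$, and use the tail bound outside. □

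### S2.4 Proof of Theorem 2

The losses are bounded. For Eq. (6), it therefore suffices to show that they are $\prec\varepsilon$ whenever $d(M,M^*)\le\varepsilon$ and $\varepsilon$ is small.

On $(0,\infty)$, put $g_j=\rho_j/\rho_j^*\in[1/A,A]$. The functions $1/\rho_j^*$ are bounded and monotone there, so Eq. (13) gives

$$\Bigl\|F_k\prod_{j\in S}g_j-F_k^*\Bigr\|_{K,(0,\infty)^k}\le C\varepsilon\qquad(|S|=k). \tag{14}$$

**Step 1: a differential equation for $h=F_1^*/F_1$.** Fix smooth probability densities $b_2$ and $b_3$, compactly supported in $(2,3)$ and $(0,1)$ respectively. For $\beta\in C_c^\infty(0,T)$, put

$$u=\beta F_1,\qquad\chi=u(x)b_2(y)b_3(z),\qquad\psi=(V\chi)/F_3 .$$

Since $VF_3=VF_3^*=0$ and $V$ is divergence-free, $\int\psi F_3^*=\int V(\chi F_3^*/F_3)=0$. Eqs. (11) and (12) give $\|\partial_x\partial_y\partial_z\psi\|_1\prec\|\beta\|_{C^2}$. Hence Eqs. (13) and (14) yield

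$$\Bigl|\int g_1(x)g_2(y)g_3(z)\,V\chi\Bigr|\prec\varepsilon\|\beta\|_{C^2}.$$

After integration in $y$ and $z$, this integral equals $\int g_1\,[\gamma u'+(\gamma_0+\gamma_1x)u]\,dx$. The coefficients do not depend on $\beta$, and they satisfy $|\gamma_0|,|\gamma_1|\le C$ and

$$\gamma=\iint(y-z)\,b_2(y)b_3(z)g_2(y)g_3(z)\,dy\,dz\ge A^{-2}.$$

With $\ell(x)=(\gamma_0+\gamma_1x)/\gamma$, we obtain $|\int g_1(u'+\ell u)|\prec\varepsilon\|\beta\|_{C^2}$.

Replacing $g_1$ by $h$ changes this integral by

$$\int(F_1^*-g_1F_1)\bigl[\beta'+\beta(F_1'/F_1+\ell)\bigr],$$

which obeys the same bound by Eqs. (11), (13) and (14). Integration by parts then gives $|\int\beta\,\Xi|\prec\varepsilon\|\beta\|_{C^2}$, where

$$\Xi=F_1(h'-\ell h)=(F_1^*)'-(F_1'/F_1+\ell)F_1^* .$$

By Eq. (11), every derivative of $\Xi$ is $\prec1$ on $[0,T]$. Lemma 2 shows that $\sup_{[0,T]}|\Xi|\prec\varepsilon$.

**Step 2: solving the equation.** Define $q=q_0+q_1x+q_2x^2$ by $q'=\ell$ and $q(0)=\log h(0)$. Let $T_0=\sqrt{L/(4A)}$, so that $F_1\ge c\varepsilon^{1/4}$ on $[0,T_0]$.

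For $x\in[0,T_0]$, both $F_1$ and $F_1^*$ vary by a bounded factor on $I=[x,x+1/T]$, by Eq. (11). Also $\int_IF_1^*=\int_Ig_1F_1+O(\varepsilon)$, and the error is negligible compared with $\int_IF_1\ge c\varepsilon^{1/4}/T$. Thus $c\le h\le C$ on $[0,T_0]$.

On that interval, $|(\log h-q)'|=|\Xi|/(hF_1)\prec\varepsilon^{3/4}$, so $q$ is bounded there by a constant. Since $q$ is quadratic and $T\le CT_0$,

$$|q_i|\le CT^{-i}\quad(i=0,1,2),\qquad\sup_{[-T,T]}|q|\le C. \tag{15}$$

Now integrate $(he^{-q})'=e^{-q}\Xi/F_1$ from $0$ to $x$, and multiply by $e^{q(x)}F_1(x)$. The middle bound in Eq. (12) gives

$$\sup_{[0,T]}|F_1^*-e^qF_1|\prec\varepsilon. \tag{16}$$

**Step 3: extension to the whole space.** Completing the square gives $e^q\varphi_\theta=Z(\theta)\varphi_{\theta_q}$, where

$$\theta_q=\Bigl(\frac{\mu+q_1v}{1-2q_2v},\frac v{1-2q_2v}\Bigr),\qquad\log Z(\theta)=q_0+q_1\mu+q_2(\mu^2+v)+O(q_1^2+q_2^2). \tag{17}$$

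The exact value of $\log Z$ is the left side of Eq. (4). By Eq. (15), for small $\varepsilon$ we have $\theta_q\in\Theta_{2A}$ and $c\le Z\le C$.

Eqs. (14) and (16) give $\|(g_j-e^q)F_1\|_{K,[0,T]}\prec\varepsilon$ for every $j$. Put $W_k=F_k^*-e^{\sum_{j\le k}q(x_j)}F_k$. Lemma 1 and Eq. (14) give $\|W_k\|_{K,[0,T]^k}\prec\varepsilon$. By Eq. (17), $W_k$ is a signed mixture as in Lemma 3. Hence

$$\|W_k\|_1\prec\varepsilon\qquad(2\le k\le J). \tag{18}$$

**Step 4: the polynomial is small.** Integrate $W_2$ and $W_3$ over all variables but the first, and subtract. The resulting function

$$w(x)=\int(Z^2-Z)\,e^{q(x)}\varphi_\theta(x)\,dH(\theta)$$

satisfies $\|w\|_1\prec\varepsilon$ and

$$\int(1-e^{-q})\,w\,dx=\int Z(Z-1)^2dH. \tag{19}$$

Let $\|q\|$ be the Euclidean norm of the coefficients of $q$. The remainder in Eq. (17) is $O(\|q\|/T)$. By Ass. 3c, the right side of Eq. (19) is therefore at least $c\int(\log Z)^2dG\ge c\|q\|^2$.

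On the left side, $|1-e^{-q}|\le CT^2\|q\|$ on $[-T,T]$. Outside that interval, the integrand is bounded by $C\int(\varphi_{\theta_q}+\varphi_\theta)\,dH$ and contributes $O(\varepsilon^2)$. Thus $\|q\|^2\prec\varepsilon\|q\|+\varepsilon^2$, which gives $\|q\|\prec\varepsilon$.

With Eq. (18) and the tail bound, this yields $\|F_J-F_J^*\|_1\prec\varepsilon$. Comparing total masses gives $|p-p^*|\prec\varepsilon$, and hence $\|f_J-f_J^*\|_1\prec\varepsilon$. Finally,

$$|\bar\mu-\bar\mu^*|\le T\|f_1-f_1^*\|_1+C\varepsilon,\qquad(\rho_j-\rho_j^*)F_1=Q_{\{j\}}-Q_{\{j\}}^*+\rho_j^*(F_1^*-F_1).$$

Therefore $\Delta_{\rm fit}\prec\varepsilon$.

**Step 5: imputation.** First replace $f_J^*$ by $f_J$ in $m_S^*$. Then apply Lemma 1 to the functions $1-\rho_l$ and $1-\rho_l^*$ on $[-T,T]$, together with the tail bound. This gives

$$\int\sup_B|m_S(x_S;B)-m_S^*(x_S;B)|\,dx_S\le C(T^2\Delta_{\rm fit}+\varepsilon^2). \tag{20}$$

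The same argument gives this bound for $\int|m_{S,j}-m_{S,j}^*|$.

Rows with detected set $S$ have density at most $m_S/p$. Moreover, $m_S$ times the difference of the two imputation probabilities of $B$ is at most $|m_S(\cdot\,;B)-m_S^*(\cdot\,;B)|+|m_S-m_S^*|$. Hence

$$\Delta_{\rm imp}\le C(T^2\Delta_{\rm fit}+\varepsilon^2). \tag{21}$$

This proves Eq. (6). Note that Eqs. (20) and (21) hold for all $J\ge2$ and all small $\varepsilon$, whatever the value of $d(M,M^*)$.

**Step 6: sampling error.** Boxes form a Vapnik–Chervonenkis class, so

$$\mathbb E\max_S\sup_B\Bigl|\tilde Q_S(B)-\int_BQ_S\Bigr|\le Cn^{-1/2}$$

(van der Vaart and Wellner, 1996, Secs. 2.6 and 2.14). The choice of $\hat M$ then gives $\mathbb E\,d(M,\hat M)\le Cn^{-1/2}$. Eq. (7) follows from Eq. (6) and Jensen's inequality.

**Step 7: diagnosis.** The ratio $\int_{t_n}^\infty\rho_jf_1/\int_{t_n}^\infty f_1$ lies between $\rho_j(t_n)$ and $\rho_j(+\infty)$. Its numerator and denominator differ from their fitted versions by at most $\Delta_{\rm fit}$. Both denominators are at least $ce^{-A(t_n+1)^2}=n^{-o(1)}$. This proves the bound on $\hat a_j$.

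Put $u=a_jm_{S,j}\le m_S$ and $\hat u=\hat a_j\hat m_{S,j}$. The reported probability $\hat\pi$ satisfies $\hat\pi\hat m_S=\min(\hat m_S,\hat u)$, so

$$|\hat\pi m_S-u|\le2|m_S-\hat m_S|+|u-\hat u| .$$

Integrate, and use Eq. (20) and its analogue for $m_{S,j}$ with $\varepsilon=1/n$. This gives $\Delta_{{\rm diag},j}\le C(|\hat a_j-a_j|+\Delta_{\rm fit}\log n+n^{-2})$ for large $n$, and Eq. (8) follows. □

### S2.5 Proof of Theorem 3

**Part (a).** By compactness of $\Theta_A$ and Helly's theorem, every sequence in $\mathcal M_J(A)$ has a subsequence along which $G$ converges weakly and the curves converge a.e., with limit in the class. Then $f_J$ converges in $L^1$ by Scheffé's lemma. Consequently $p$ and $\bar\mu$ converge, and each $Q_S$ converges in $L^1$. In particular, the class is compact, and hence separable, for $d$.

Suppose that a sequence of pairs in $\mathcal M_2(A)$ had $d\to0$ and $\Delta_{\rm fit}\ge c>0$. A limiting pair would have $d=0$ and $\Delta_{\rm fit}\ge c$, contradicting Theorem 1. Thus $\Delta_{\rm fit}\to0$ uniformly as $d\to0$, and so does $\Delta_{\rm imp}$ by Eq. (21). The bound $\mathbb E\,d(M,\hat M)\le Cn^{-1/2}$ also holds for $J=2$, which proves (a).

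For the lower bounds we use Le Cam's two-point inequality (Tsybakov, 2009, Ch. 2). If two models have squared Hellinger distance at most $c/n$ with $c$ small, and the two losses of any decision sum to at least $s$, then one of the two risks is at least $s/4$.

**Part (b): construction.** Let $G_0$ be uniform on the points $(-1,1)$, $(0,1)$ and $(1,1)$, with mixture densities $f_k^0$. Put $w(x)=x^3-4x$. At each atom, $\int w\varphi_\theta=\mu^3-\mu=0$ and $\int xw\varphi_\theta=\mu^4+2\mu^2-1$. Hence

$$\int w(y)f_2^0(x,y)\,dy=0,\qquad\int xw(x)f_1^0(x)\,dx=1. \tag{22}$$

With only two replicates, $w(x)+w(y)$ is a function of the sufficient statistics $s=x+y$ and $t=x^2+y^2$:

$$w(x)+w(y)=P(s,t):=\tfrac12s(3t-s^2)-4s .$$

We use this to hide a change of the curve inside a change of $G$.

Fix an integer $N>3$; constants may now depend on $N$. For small $\lambda>0$, put $\delta=\lambda^N$ and $\omega=\delta\lambda^{-3}$. The truncated logarithmic series

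$$\Lambda(u)=\sum_{m=1}^N\frac{(-1)^{m+1}}m(e^u-1)^m$$

satisfies $|\Lambda(u)-u|\le C|u|^{N+1}e^{N\max(u,0)}$ on $\mathbb R$. Define

$$P_\lambda=P\bigl(\Lambda(\lambda s)/\lambda,\,-\Lambda(-\lambda t)/\lambda\bigr).$$

This is a linear combination, with coefficients $O(\lambda^{-3})$, of the functions $e^{\lambda(ks-lt)}$ with $0\le k\le3N$ and $0\le l\le N$. Completing squares gives

$$P_\lambda f_2^0=\int\varphi_\theta^{\otimes2}d\nu ,$$

where $\nu=\nu_+-\nu_-$ is a signed measure on $[-2,2]\times[\frac12,1]$ of total variation $O(\lambda^{-3})$.

Let $\zeta(x)=e^{-x^2/3}$. Gaussian densities with these parameters are $O(\zeta)$, even after multiplication by $e^{3|x|}$ and a fixed polynomial. In particular, the bound on $\Lambda$ gives $|P_\lambda-P|f_2^0\le C\delta\,\zeta^{\otimes2}$ for $\lambda\le1/N$.

Put $\Gamma=G_0+\delta\nu_-$ and $\Gamma^*=G_0+\delta\nu_+$, and let $\gamma_k$ and $\gamma_k^*$ be their unnormalized mixture densities. Then

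$$\gamma_2^*-\gamma_2=\delta\bigl(w(x)+w(y)\bigr)f_2^0+O(\delta^2)\zeta^{\otimes2},\qquad\gamma_1^*-\gamma_1=\delta wf_1^0+O(\delta^2)\zeta. \tag{23}$$

The second identity follows from the first and Eq. (22). Let $G$ and $G^*$ be the normalizations of $\Gamma$ and $\Gamma^*$.

Put $\tau=\log(1/\delta)$. Let $\bar w$ be the continuous function that equals $w$ on $[-\tau,\tau]$ and is constant on each remaining half-line. In both samples, use the curves

$$\rho(x)=\tfrac12+\tfrac1{10}\arctan x,\qquad\rho^*=\rho\,(1-\delta\bar w).$$

On $[-\tau,\tau]$, $(\rho^*)'\ge c/(1+\tau^2)-C\delta\tau^2>0$. Outside, $\rho^*$ is a positive multiple of $\rho$ on each half-line. So both curves are increasing, with values in $[\frac14,\frac34]$.

The laws $G$ and $G^*$ are within $O(\omega)$ of $G_0$ in total variation, and $1,\mu,\mu^2+v$ are linearly independent under $G_0$. For small $\lambda$, both models therefore belong to $\mathcal M_2(A_0)$, with $A_0$ absolute.

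**Part (b): the data are nearly indistinguishable.** The measures $\Gamma-G_0$ and $\Gamma^*-G_0$ have mass $O(\omega)$, and $\delta\le\omega$. Also $|w-\bar w|\varphi_\theta\le C\delta\zeta$ at the atoms of $G_0$. The terms of order $\delta$ in Eq. (23) thus cancel against the change of curve:

$$\rho^*(x)\rho^*(y)\gamma_2^*-\rho(x)\rho(y)\gamma_2=O(\delta\omega)\zeta^{\otimes2},\qquad\rho^*\gamma_1^*-\rho\gamma_1=O(\delta\omega)\zeta .$$

Before normalization, complete rows have density $\rho(x)\rho(y)\gamma_2\ge f_2^0/16$. Rows with one given sample detected have density

$$\rho(x)\gamma_1(x)-\int\rho(x)\rho(y)\gamma_2(x,y)\,dy\ge f_1^0(x)/16 .$$

Now $f_k^0\ge\varphi_{(0,1)}^{\otimes k}/3$ and $\int\zeta^2/\varphi_{(0,1)}<\infty$. So the square roots of the unnormalized densities of the two models differ by $O(\delta\omega)$ in $L^2$. Their masses are bounded below, so normalization preserves this order.

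The squared Hellinger distance between $P_M$ and $P_{M^*}$ is therefore $O(\delta^{4-6/N})$. We take $\delta=cn^{-1/(4-6/N)}$.

**Part (b): the targets are separated.** By Eqs. (22) and (23), the masses of $\Gamma$ and $\Gamma^*$ differ by $O(\delta^2)$, and both are $1+O(\omega)$. The same equations give $\bar\mu^*-\bar\mu=\delta(1+o(1))$.

Next, consider a row with $X_1=x\in[0,1]$ detected and $X_2$ missing. Under $M$, the imputation density is proportional to $(1-\rho(y))\gamma_2(x,y)$. Under $M^*$, it is proportional to

$$(1-\delta w(x))(1-\rho^*(y))\gamma_2^*(x,y)=(1-\rho(y))\gamma_2(x,y)+\delta w(y)f_2^0(x,y)+O(\delta\omega)\zeta(y).$$

The middle term integrates to zero over $\mathbb R$. It integrates to at most $-c\delta$ over $(0,2)$, where $w<0$. The two imputation laws thus differ by at least $c\delta$ on that interval.

Such rows have density at least $c$ under both models, so the two losses of any imputation rule sum to at least $c\delta$. Le Cam's inequality with $N$ large proves (b).

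**Part (c).** Keep the curve $\rho$, and compare $G_0$ with its translate by $\delta=cn^{-1/2}$ in $\mu$. Both models lie in $\mathcal M_J(A_0)$, and their means differ by $\delta$. By convexity, the laws of $(X,R)$ have squared Hellinger distance $O(\delta^2)$. Conditioning on $R\ne0$, an event of probability at least $1/4$, and hiding the missing values preserve this bound. Le Cam's inequality gives the lower bound $cn^{-1/2}$, and Theorem 2 gives the upper bound. □
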